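# Lower path flow bounds in multicommodity flows without network oversizing: a linear-factor algorithm and nearly matching hardness

Claude

*Autonomous unpublished manuscript*

**Abstract** Białoń studied multicommodity flows in which a commodity uses at most $\kappa$ paths and every path carries at least a prescribed amount. His method keeps these restrictions and relies on spare link capacity. We ask how far the restrictions must be relaxed when there is little or no spare capacity. Consider a directed network with $m$ links and $K$ commodities in which some flow obeys the capacities and the lower path flow bounds. We give a polynomial algorithm that keeps the capacities exactly, uses at most $4m$ paths per commodity, and relaxes the lower bounds by a factor of at most $18Km$. For every fixed $\varepsilon>0$, attaining the factor $m^{1-\varepsilon}$ is NP-hard, even for two commodities in an acyclic network with unit capacities. If $K\ge2$ is fixed and congestion $1+m^{-\beta}$ is allowed, for a fixed rational $\beta\in(0,1]$, then the factor $O(m^\beta)$ is attainable and $m^{\beta-\varepsilon}$ is NP-hard. Finally, when $K$ is not fixed, it is NP-hard to keep the capacities with $m^{1-\varepsilon}$ paths per commodity, even if one path per commodity is known to suffice.

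**Keywords** $k$-Splittable flow · Lower path flow bound · Multicommodity flow · Hardness of approximation

## 1 Introduction

### 1.1 Problem

An operator who splits a demand among several paths wants the paths to be few and wide. Each path needs entries in routing tables, and a very narrow path cannot hold even one connection. Białoń [3] models these needs by a limit $\kappa$ on the number of paths of a commodity and by a lower bound $\phi^{lo}(k)$ on the flow of each path of commodity $k$.

His analysis assumes an *oversized* network: some unsplittable routing fills every link to only a fraction $\alpha$ of its capacity. The aim is a *realizable* solution, that is, one that overloads no link. Larger $\kappa$ and smaller $\phi^{lo}(k)$ ought to reduce the oversizing needed. In the experiments of [3], at most four paths usually bring the congestion close to the fractional optimum.

We examine the limit of this improvement, with $\alpha$ equal or very close to 1. The instance is known to have a solution, but an algorithm gets almost no extra capacity. How narrow, and how numerous, must its paths be?

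### 1.2 Related work

The $\kappa$-splittable problem is due to Baier, Köhler and Skutella [1]. For unsplittable flow, randomized rounding [15] approximates the congestion within $O(\log m/\log\log m)$. Martens and Skutella [14] showed this to be tight for a class of path-selecting algorithms. Chuzhoy, Guruswami, Khanna and Talwar [6] proved matching hardness in directed graphs, assuming that NP has no randomized algorithms of running time $n^{O(\log\log n)}$.

Keeping only the widest of $\kappa$ paths multiplies the congestion by at most $\kappa$. Hence [6] also excludes finding realizable flows with $o(\log m/\log\log m)$ paths per commodity, or with lower bounds relaxed by such a factor. These are the strongest earlier bounds that we know for our questions.

Thielen and Westphal [17] study minimum quantities on links rather than on paths. They keep the quantities exactly and show that the flow value is then inapproximable. Eisenschmidt and Haus [9] treat two commodities with uniform path flows and obtain a hardness factor of 2. Two-commodity networks are known to encode satisfiability when flows are integral [10], and linear programming when they are fractional [8, 13].

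Our reduction uses tables of local labels joined by marginal equations. Barto and Kozik [2] proved hardness for lists of labels of constant size without the PCP theorem. The closest work in technique is that of Hair and Sahai [12], which followed the polynomial hardness results of OpenAI and Song for the closest vector problem (see [12]). Hair and Sahai use maps that are nearly injective on short lists to prove $n^{1-\varepsilon}$ hardness for the minimum distance of codes of length $n$. Their tables have signed entries and satisfy the equations exactly. Ours are probability distributions that satisfy them only approximately, and we give a direct proof for that setting.

### 1.3 Contribution of this work

We first give an algorithm (Theorem 1). Let $N\le Km$ be the number of pairs $(k,e)$ such that link $e$ lies on a walk from the source to the sink of commodity $k$. If a realizable flow obeying the lower bounds exists, we find a realizable flow obeying them up to the factor $18N$. The factor does not depend on the demands or the capacities.

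We then show that, unless P = NP, the exponent 1 in this factor cannot be reduced, even for $K=2$ (Theorem 3). The proof tolerates overloaded links. For every fixed $K\ge2$ it therefore determines the exponent of the best factor under any inverse-polynomial oversizing (Corollary 1).

The same construction, with many commodities, settles the exponent for the number of paths when there is no oversizing. Decomposing a fractional solution gives at most $m$ paths per commodity [3, Remark 2], a bound regarded there as very conservative in practice. In the worst case, no polynomial algorithm replaces it by $m^{1-\varepsilon}$ unless P = NP, even on instances with link-disjoint unsplittable routings.

We do not use Theorem 2 of [3]. Step 2 of its proof drops the number of small-demand commodities from the denominator of an exponent, which is not valid when that number exceeds one. For $\kappa=1$, its $O(\sqrt{\log m})$ guarantee would also conflict with [6].

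Section 2 fixes the notation. The algorithm is in Sect. 3 and the lower bound in Sect. 4. Section 5 lists the remaining gaps.

## 2 Problem formulation

An instance consists of a loopless directed graph $(V,E)$ with $m$ links, capacities $c_e>0$, and $K$ commodities. Commodity $k$ has a source $s(k)$, a sink $t(k)\ne s(k)$, a demand $D(k)$, and a lower bound $0<\phi^{lo}(k)\le D(k)$. All data are rational.

A *flow* assigns to each commodity $k$ distinct $s(k)$–$t(k)$ paths $p_i^k$ with positive values $\phi_i^k$ that sum to $D(k)$. Its *congestion* is

$$\xi^{\max}=\max_{e\in E}\ \frac1{c_e}\sum_{k,i:\ e\text{ on }p_i^k}\phi_i^k .$$

The flow is *realizable* if $\xi^{\max}\le1$. It has *relaxation factor* $\gamma$ if $\phi_i^k\ge\phi^{lo}(k)/\gamma$ for all $k,i$. The instance is *feasible* if it has a realizable flow with relaxation factor 1, on any number of paths. We model oversizing by allowing the algorithm, on a feasible instance, to output a flow with $\xi^{\max}\le1+\zeta$.

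A *link flow* of value $w$ from $u$ to $v$ is a nonnegative vector on $E$ whose vector of net outflows is $w(\mathbf 1_u-\mathbf 1_v)$. It may contain circulations, and $u=v$ is allowed. For a walk $W$, the vector $\chi(W)$ counts the traversals of each link. Inequalities between vectors are coordinatewise.

## 3 Solution method

### 3.1 General scheme

Narrow paths have two causes. A continuous solution may put very little flow on a link. Also, the decomposition into paths may create small remainders.

For an example of the second cause, let a unit flow split as $(\frac12,\frac12)$, merge, and split again as $(\frac12+\delta,\frac12-\delta)$, with $\delta$ small. Repeatedly stripping a path at its bottleneck value produces a path with flow $\delta$. Yet there is a decomposition into four paths with flows close to $\frac14$.

Algorithm 1 removes the first cause by averaging many continuous solutions. It removes the second by a different path reconstruction.

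**Algorithm 1**

1. For each $k$, let $F_k$ consist of the links that lie on an $s(k)$–$t(k)$ walk and neither enter $s(k)$ nor leave $t(k)$.
2. While some subproblem $(T_{k,e})$ of Sect. 3.2, with $e\in F_k$, has no solution, delete $e$ from $F_k$.
3. Solve all remaining subproblems and average their link flows, obtaining $f^1,\dots,f^K$.
4. Reconstruct paths from each $f^k$ by Lemma 2.

Pruning by linear programs that force one variable is also used for promise constraint satisfaction [7]. So is the combination of an interior fractional point with an integer correction [4].

### 3.2 The continuous subproblems

Fix a source $s$ and a sink $t$. A *unit flow through* $e=(u,v)$ is a vector $a+\mathbf 1_e+b$, where $a$ and $b$ are link flows of value 1 from $s$ to $u$ and from $v$ to $t$, respectively.

Subproblem $(T_{k,e})$ asks for link flows $f^j$ of value $D(j)$ from $s(j)$ to $t(j)$, supported on $F_j$, for $j=1,\dots,K$. It also asks for a unit flow $g$ of commodity $k$ through $e$. The constraints are

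$$\sum_j f^j\le c,\qquad f^k\ge\phi^{lo}(k)\,g .$$

This is a linear program of polynomial size.

**Lemma 1** *On a feasible instance, Step 3 yields link flows $f^k$ of value $D(k)$, supported on $F_k$, with $\sum_kf^k\le c$ and*

$$f^k\ \ge\ \frac{\phi^{lo}(k)}{N}\sum_{e\in F_k}g^{k,e},$$

*where each $g^{k,e}$ is a unit flow of commodity $k$ through $e$.*

*Proof* Fix a flow witnessing feasibility. Initially, the paths of each commodity $k$ lie in $F_k$. While this holds, the flow solves $(T_{k,e})$ for every link $e$ on a path $p$ of commodity $k$, with $g=\chi(p)$. Such links are therefore never deleted.

At least one and at most $N$ subproblems remain. Their average obeys the demands and the capacities. The solution of $(T_{k,e})$ contributes at least $\phi^{lo}(k)g^{k,e}/N$ to the average $f^k$, and all contributions are nonnegative. $\square$

### 3.3 Reconstructing paths

We choose walks that span the given flow linearly and fit inside it with room to spare. Their values absorb all the fractional parts. What remains is an integer multiple of one unit on every link.

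**Lemma 2** *Let $F$ be a set of links, none entering $s$ or leaving $t$. Let $f$ be a rational link flow from $s$ to $t$ supported on $F$, and let $\theta>0$ be rational. Suppose that we are given rational unit flows $g^e$ through $e$, for $e\in F$, with $f\ge\theta\sum_{e\in F}g^e$. Then in polynomial time we can route the value of $f$ on at most $4|F|$ paths, each carrying at least $\theta/18$, with link loads at most $f$.*

*Proof* Write $g^e=a^e+\mathbf 1_e+b^e$. Put $a=\sum_e a^e$, $b=\sum_e b^e$, and $g=a+\mathbf 1_F+b$. These vectors are supported on $F$, and $f\ge\theta g$. We proceed in four steps.

1. *One walk for each link.* The net outflows of $a$ are integers. By flow integrality, some integer vector between $0$ and $\lceil a\rceil$ has the same net outflows. Decomposing it gives, for every $e\in F$, a path $A_e$ from $s$ to the tail of $e$, with $\sum_e\chi(A_e)\le a+\mathbf 1_F$. The path is trivial if the tail is $s$. Obtain paths $B_e$ from the head of $e$ to $t$ in the same way. The walks $W_e=A_e\,e\,B_e$ satisfy $\sum_e\chi(W_e)\le3g$.

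2. *Recombination.* Let $v\notin\{s,t\}$ be incident with the links $e_1,\dots,e_r$ of $F$. Cut $W_{e_i}$ at the end $v$ of its distinguished link $e_i$, into a prefix $P_i$ and a suffix $S_i$. Add the walks $P_iS_{i+1}$, with indices modulo $r$. Their total link usage is $\sum_i\chi(W_{e_i})$. Do this for every such $v$, and let $\mathcal W$ be the family of all old and new walks. Since a link has two ends,
$$|\mathcal W|\le3|F|,\qquad\sum_{W\in\mathcal W}\chi(W)\le9g. \tag{1}$$

3. *The walks span $f$.* Let $w\in\mathbb R^F$ be link weights under which every walk in $\mathcal W$ has weight zero. At a node $v$ as above, $w(P_i)=-w(S_{i+1})=w(P_{i+1})$. Call this common value $\pi(v)$, and put $\pi(s)=\pi(t)=0$. For $e=(u,v)\in F$ we have $w(A_e)=\pi(u)$ and $w(A_e)+w_e=\pi(v)$, including when $u=s$ or $v=t$. Thus $w_e=\pi(v)-\pi(u)$, and flow conservation gives $w\cdot f=0$. Consequently $f=\sum_W x_W\chi(W)$ for some rational $x_W$ of arbitrary signs. Gaussian elimination finds them.

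4. *Removing the fractional parts.* Put $\eta=\theta/18$. Choose $y_W\in[\eta,2\eta)$ with $x_W-y_W\in\eta\mathbb Z$, and let
$$f'=f-\sum_Wy_W\chi(W)=\sum_W(x_W-y_W)\chi(W).$$
All entries of $f'$ are multiples of $\eta$. By (1), $f'\ge f-18\eta g\ge0$. Flow is conserved in $f'$ outside $\{s,t\}$, and nothing enters $s$. So $f'$ decomposes into cycles and at most $|F|$ paths from $s$ to $t$, whose values are positive multiples of $\eta$.

Output these paths, together with each $W\in\mathcal W$ shortened to a path and given the value $y_W$. Merge equal paths. Shortening walks and discarding cycles preserve the total value and do not increase any load. $\square$

### 3.4 Guarantees

The first part of the next theorem is the guarantee of Algorithm 1. The second is a routine rounding, included because Sect. 4 shows that its dependence on $\zeta$ is nearly optimal.

**Theorem 1** *For a feasible instance, each of the following can be found in polynomial time:*

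(i) *a realizable flow with relaxation factor $18N\le18Km$ and at most $4m$ paths per commodity;*

(ii) *for a given rational $\zeta\in(0,1]$, a flow with $\xi^{\max}\le1+\zeta$, relaxation factor $2K/\zeta$, and at most $m$ paths per commodity.*

*Proof* (i) Combine Lemmas 1 and 2, with $\theta=\phi^{lo}(k)/N$. Algorithm 1 solves $O(N^2)$ linear programs.

(ii) Find link flows $f^k$ meeting the demands and capacities, with $f^k$ supported on links of capacity at least $\phi^{lo}(k)$. They exist because the instance is feasible. Put

$$\eta_k=D(k)\Big/\Big\lceil \frac{KD(k)}{\zeta\,\phi^{lo}(k)}\Big\rceil,\qquad\text{so that}\qquad \frac{\zeta\phi^{lo}(k)}{2K}\le\eta_k\le\frac{\zeta\phi^{lo}(k)}{K}.$$

Round $f^k$ up to multiples of $\eta_k$ and use the result as capacities for commodity $k$. By flow integrality, $D(k)$ can be routed within them on at most $m$ paths whose values are multiples of $\eta_k$. Each commodity adds at most $\zeta c_e/K$ to the load of link $e$. $\square$

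## 4 Limits of solution quality

We reduce from 3-SAT. A formula gives a system of tables, and a satisfying assignment picks one label in each table. We show that, for an unsatisfiable formula, any nearly consistent fractional choice uses very many labels in some table. We then turn tables into commodities and labels into paths.

### 4.1 Tables

Fix an integer $d\ge2$. Let $\Psi$ be a 3-CNF formula with $n$ variables and at most $n$ clauses. By adding unused variables, we assume that $n\ge\max(32,d)$ is a power of two and is sufficiently large in terms of $d$. Put

$$h=n^d,\qquad q=n^{d+7},\qquad L=h^d/4,\qquad\tau=n^{-5}.$$

Our tool is the expander of Guruswami, Umans and Vadhan [11, Theorem 3.3], restricted to binary inputs. Its linearity when $h$ and $q$ are powers of two was observed by Cheraghchi [5].

**Theorem 2** ([11, 5]) *Let $2\le h\le q$ be powers of two. In deterministic time polynomial in $n,d,q$ one can construct $\mathbb F_2$-linear maps $\Gamma_y:\mathbb F_2^n\to\mathbb F_q^d$, for $y\in\mathbb F_q$, such that every $T\subseteq\mathbb F_2^n$ with $|T|\le h^d$ satisfies*

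$$\sum_y|\Gamma_y(T)|\ge(q-nhd)\,|T|.$$

For our parameters, the right side is at least $(1-\tau)q|T|$.

The *dyadic intervals* are the $2n-1$ intervals obtained by repeatedly halving $\{1,\dots,n\}$. For $x\in\mathbb F_2^n$, let $x_I$ agree with $x$ on $I$ and vanish elsewhere. A *probe* is one of the linear maps

$$x\mapsto x_i\quad(1\le i\le n),\qquad H_{I,y}:x\mapsto\Gamma_y(x_I)\quad(I\text{ dyadic},\ y\in\mathbb F_q).$$

Probes with different names are treated as different. Their number is $M\le2nq$.

There is one table for each set $\sigma$ of at most $d+4$ probes. Its set of *labels* $\Lambda_\sigma$ consists of the tuples $(p(x))_{p\in\sigma}$, where $x$ ranges over the vectors satisfying every clause whose variables are all probes in $\sigma$. Labels restrict to labels on subsets of $\sigma$. They can be listed in polynomial time by linear algebra. If some $\Lambda_\sigma$ is empty, then $\Psi$ is unsatisfiable and the reduction outputs a fixed instance with no flow at all. We assume from now on that this does not happen.

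With absolute constants in the $O$-notation,

$$\text{there are }n^{O(d^2)}\text{ tables, each with at most }q^{d(d+4)}=n^{d^3+O(d^2)}\text{ labels.} \tag{2}$$

Write TV for total variation distance. A family of distributions $\mu_\sigma$ on the sets $\Lambda_\sigma$ is *$\omega$-consistent* if $\mathrm{TV}(\mu_\sigma|_{\sigma'},\mu_{\sigma'})\le\omega$ whenever $\sigma'\subseteq\sigma$. We measure the spread of a distribution by

$$\Phi_\theta(\mu)=\sum_a\min(\mu(a),\theta).$$

We have $|\Phi_\theta(\mu)-\Phi_\theta(\mu')|\le\mathrm{TV}(\mu,\mu')$ and $|\operatorname{supp}\mu|\ge\Phi_\theta(\mu)/\theta$.

### 4.2 Forcing many labels

First we show that a random vector can be recovered from one of its images if each image is concentrated on few values.

**Lemma 3** *Let $X$ be a random vector in $\mathbb F_2^n$. Suppose that for each $y$ there is a set $S_y$ with $|S_y|\le L$ and $\Pr[\Gamma_y(X)\notin S_y]\le\eta$. Then for some $y$ and some map $\delta:\mathbb F_q^d\to\mathbb F_2^n$,*

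$$\Pr[\delta(\Gamma_y(X))\ne X]\le2\eta+\tau .$$

*Proof* Let $T$ consist of the vectors $x$ with $\Gamma_y(x)\in S_y$ for at least half of the $y$. Markov's inequality gives $\Pr[X\notin T]\le2\eta$. A subset $T'\subseteq T$ of size $4L=h^d$ would satisfy

$$\sum_y|\Gamma_y(T')|\le qL+\tfrac q2|T'|=\tfrac34q|T'|,$$

contrary to Theorem 2. Hence $|T|<h^d$.

Order $T$ by nonincreasing probabilities $w_1\ge w_2\ge\cdots$, and put $w_{|T|+1}=0$. Let $T_i$ be the set of the first $i$ vectors. Let $\delta_y$ return the first vector of $T$ with the given image under $\Gamma_y$, or zero if there is none. Exactly $|\Gamma_y(T_i)|$ vectors of $T_i$ are decoded correctly. So the probability of correct decoding is at least $\sum_i(w_i-w_{i+1})|\Gamma_y(T_i)|$. By Theorem 2, the average of this quantity over $y$ is at least

$$(1-\tau)\sum_i(w_i-w_{i+1})\,i=(1-\tau)\Pr[X\in T]\ge1-\tau-2\eta.\qquad\square$$

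Next we apply this decoding along the tree of dyadic intervals. Only tables with at most five probes are needed.

**Lemma 4** *Let $(\nu_\rho)_{|\rho|\le5}$ be a $\tau$-consistent family with $\Phi_{1/L}(\nu_{\{p\}})\le\tau$ for every probe $p$. Then $\Psi$ is satisfiable.*

*Proof* Write $\hat p$ for the value that a label gives to probe $p$. Every event below mentions a specified set $\rho$ of probes, and its probability is taken under $\nu_\rho$. Using a larger table changes this probability by at most $\tau$.

This gives a union bound. Suppose that $\mathcal E$ implies $\mathcal E_1\vee\dots\vee\mathcal E_j$ on all labels of a set of at most five probes, which contains all the probes mentioned. Then

$$\Pr[\mathcal E]\le\sum_{i=1}^j\Pr[\mathcal E_i]+(j+1)\tau. \tag{3}$$

The *probes of $I$* are the bits $x_i$ with $i\in I$ and the maps $H_{I,y}$. Put $\eta_0=0$ and $\eta_{r+1}=8\eta_r+25\tau$. We claim that every dyadic interval $I$ of length $2^r$ has a probe $p_I$, and a map $\delta_I$ into $\mathbb F_2^n$, such that

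$$\Pr[\hat p\ne p(\delta_I(\hat p_I))]\le\eta_r\quad\text{for every probe }p\text{ of }I. \tag{4}$$

For $I=\{i\}$, take $p_I=x_i$ and let $\delta_I$ place this bit in position $i$. Every label comes from an actual vector, so the error is zero.

Now let $I$ have halves $I',I''$ satisfying (4) with error $\eta=\eta_r$. Let $X$ agree with $\delta_{I'}(\hat p_{I'})$ on $I'$, agree with $\delta_{I''}(\hat p_{I''})$ on $I''$, and vanish elsewhere. Events involving $X$ mention both $p_{I'}$ and $p_{I''}$.

1. By linearity, every label containing the three probes satisfies $\hat H_{I,y}=\hat H_{I',y}+\hat H_{I'',y}$. Apply (3) to these probes together with $p_{I'},p_{I''}$. For $p=H_{I,y}$ we get
$$\Pr[\hat p\ne p(X)]\le2\eta+3\tau. \tag{5}$$
For a bit probe of $I$, (5) follows from (3) and from (4) for one half.

2. Let $S_y$ be the set of values of $H_{I,y}$ having probability at least $1/L$. Then $|S_y|\le L$, and $\Pr[\hat H_{I,y}\notin S_y]\le\tau$ by the hypothesis on $\Phi$. Since $H_{I,y}(X)=\Gamma_y(X)$, (3) and (5) give
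$$\Pr[\Gamma_y(X)\notin S_y]\le2\eta+7\tau.$$
These probabilities all refer to the single distribution $\nu_{\{p_{I'},p_{I''}\}}$. Lemma 3 supplies $y$ and $\delta_I$ with $\Pr[\delta_I(\Gamma_y(X))\ne X]\le4\eta+15\tau$. Put $p_I=H_{I,y}$.

3. If $\hat p\ne p(\delta_I(\hat p_I))$, then $\hat p\ne p(X)$, or $\hat p_I\ne\Gamma_y(X)$, or $\delta_I(\Gamma_y(X))\ne X$. At most four probes are involved. By (3), the probability is at most
$$2(2\eta+3\tau)+(4\eta+15\tau)+4\tau=\eta_{r+1}.$$

This proves the claim. For $I=\{1,\dots,n\}$, the error in (4) is at most $25\tau n^3/7\le4\tau n^3$.

Consider a clause and the table of $p_I$ together with the variables of the clause. All its labels satisfy the clause. By (3), the assignment $\delta_I(\hat p_I)$ falsifies the clause with probability at most $12\tau n^3+4\tau\le16\tau n^3$. The sum over all clauses is at most $16/n<1$. Hence some value of $\hat p_I$ decodes to a satisfying assignment. $\square$

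Lemma 4 forces one probe to be spread out, but its tables are much larger than the number of values forced. To close this gap we condition on a label and apply the lemma again, as is usual with the Sherali–Adams hierarchy [16]. Put

$$\lambda=\frac{\tau}{2M},\qquad\omega=\frac{\lambda^d}{97M^4}=n^{-O(d^2)},\qquad G=(\lambda L)^d=n^{d^3-O(d^2)}. \tag{6}$$

**Lemma 5** *If $\Psi$ is unsatisfiable, every $\omega$-consistent family $(\mu_\sigma)_{|\sigma|\le d+4}$ contains a distribution whose support has at least $G$ labels.*

*Proof* We show by induction on $i=0,\dots,d$ that some $\sigma$ with $|\sigma|\le i$ has $\Phi_{L^{-i}}(\mu_\sigma)\ge\lambda^i$. The case $i=d$ gives the lemma. For $i=0$, take $\sigma=\emptyset$. Suppose that $\sigma$ works for some $i<d$, and put $\theta=L^{-i}$.

For $|\rho|\le5$, regard $\mu_{\sigma\cup\rho}$ as a distribution on pairs $(a,b)\in\Lambda_\sigma\times\Lambda_\rho$. Let $\nu^a_\rho$ be the conditional distribution of $b$ given $a$, chosen arbitrarily on $\Lambda_\rho$ if $a$ has probability zero. Put

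$$J_\rho(a,b)=\mu_\sigma(a)\,\nu_\rho^a(b).$$

Only the marginal of $a$ has been changed, so $\mathrm{TV}(J_\rho,\mu_{\sigma\cup\rho})\le\omega$. For $\rho'\subseteq\rho$, the triangle inequality gives

$$\sum_a\mu_\sigma(a)\,\mathrm{TV}(\nu^a_\rho|_{\rho'},\nu^a_{\rho'})\le3\omega,$$

because the left side is the distance between $J_{\rho'}$ and the corresponding marginal of $J_\rho$.

Let $\Delta(a)$ be the sum of $\mathrm{TV}(\nu^a_\rho|_{\rho'},\nu^a_{\rho'})$ over all these pairs $\rho'\subseteq\rho$. There are at most $32M^5$ pairs, so $\sum_a\mu_\sigma(a)\Delta(a)\le96M^5\omega$. Since $\Psi$ is unsatisfiable, Lemma 4 implies, for every $a$,

$$\Delta(a)+\sum_p\Phi_{1/L}(\nu^a_{\{p\}})\ge\tau .$$

For $u,v\ge0$ we have $\min(uv,\theta/L)\ge\min(u,\theta)\min(v,1/L)$. Therefore

$$\begin{aligned}
\sum_p\Phi_{\theta/L}(\mu_{\sigma\cup\{p\}})
&\ge\sum_p\Phi_{\theta/L}(J_{\{p\}})-M\omega\\
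&\ge\sum_a\min(\mu_\sigma(a),\theta)\,(\tau-\Delta(a))-M\omega\\
&\ge\tau\lambda^i-97M^5\omega\\
&=2M\lambda^{i+1}-M\lambda^d\ \ge\ M\lambda^{i+1}.
\end{aligned}$$

One of the $M$ sets $\sigma\cup\{p\}$ completes the induction. $\square$

### 4.3 The network

We express consistency through *groups* of *options* and through *conflict sets*. The intention is to choose one option from each group and at most one from each conflict set.

Each table $\sigma$ is a group, with options $(\sigma,a)$ for $a\in\Lambda_\sigma$. For each pair $\sigma'\subsetneq\sigma$ and each $b\in\Lambda_{\sigma'}$, add a new group $\{\mathrm{on}_b,\mathrm{off}_b\}$. The conflict sets of this pair are

$$\{\mathrm{off}_b,(\sigma',b)\}\quad\text{and}\quad\{\mathrm{off}_b\}\cup\{(\sigma,a):a|_{\sigma'}=b\}\qquad(b\in\Lambda_{\sigma'}), \tag{7}$$

together with the single set

$$\{\mathrm{on}_b:b\in\Lambda_{\sigma'}\}. \tag{8}$$

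Network $\mathcal N$ has unit capacities, unit demands, and two sinks $t^0,t^1$. It is built as follows.

- Each conflict set $S$ has a node $r_S$ and a link $(r_S,t^1)$.
- An option lying in conflict sets $S_1,\dots,S_j$ has its own node-disjoint links $\ell_0,\dots,\ell_{2j-1}$. The head of each $\ell_i$ has a link to $t^0$. It has a second link, to $t^1$ if $i$ is even and to $r_{S_{(i+1)/2}}$ if $i$ is odd.
- Each group is a commodity with sink $t^0$. Its source is a new node, with a link to the tail of $\ell_0$ of each option in the group.
- Each option has *helper* commodities $i=1,\dots,2j-1$. Helper $i$ has sink $t^{\,i\bmod2}$. Its source is a new node, with links to the tails of $\ell_{i-1}$ and $\ell_i$.

The network is acyclic, and its paths have at most four links. A group commodity has exactly one path per option. A helper has exactly two paths.

Define the *excess* of a link as $\max(\text{load}-1,0)$.

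**Lemma 6** *If $\Psi$ is satisfiable, the commodities of $\mathcal N$ can be routed on link-disjoint paths. If $\Psi$ is unsatisfiable, every flow in $\mathcal N$ with total excess at most $\omega/2$ uses at least $G$ paths for some commodity.*

*Proof* Given a satisfying assignment, choose its label in every table. For a pair $\sigma'\subsetneq\sigma$, choose $\mathrm{on}_b$ for the label $b$ chosen in $\sigma'$, and $\mathrm{off}_b$ for all other $b$. Each conflict set then contains exactly one chosen option.

Route each group through its chosen option. Route helper $i$ through $\ell_i$ if its option is chosen, and through $\ell_{i-1}$ otherwise. No link $\ell_i$ is used twice. The link $(r_S,t^1)$ is used only by one helper of the chosen option in $S$. So the paths are link-disjoint.

Conversely, take a flow with total excess $\Xi\le\omega/2$. Let $\mu(o)$ be the flow that a group sends through its option $o$. This defines a distribution on each group, and in particular distributions $\mu_\sigma$.

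Fix an option $o$. Put $z_0=\mu(o)$, and let $z_i$ be the flow of helper $i$ on $\ell_i$. The load of $\ell_{i-1}$ is $z_{i-1}+1-z_i$. Hence every $z_i$ is at least $\mu(o)$ minus the total excess of the links $\ell_0,\ell_1,\dots$ of $o$. For odd $i$, the flow $z_i$ is bound for $t^1$, so it must pass through $r_{S_{(i+1)/2}}$. It follows that

$$\sum_{o\in S}\mu(o)\le1+\Xi_S \tag{9}$$

for every conflict set $S$. Here $\Xi_S$ is the total excess of $(r_S,t^1)$ and of the links $\ell_i$ of the options in $S$.

Fix $\sigma'\subsetneq\sigma$. By (9) for the two sets (7), each of $\mu_{\sigma'}(b)$ and $\mu_\sigma|_{\sigma'}(b)$ is at most $\mu(\mathrm{on}_b)$ plus the corresponding $\Xi_S$. Sum over $b$ and use (9) for the set (8):

$$\mathrm{TV}(\mu_\sigma|_{\sigma'},\mu_{\sigma'})=\sum_b\max\big(\mu_\sigma|_{\sigma'}(b),\mu_{\sigma'}(b)\big)-1\le\sum_S\Xi_S\le2\Xi .$$

The sum over $S$ ranges over the conflict sets of this pair, and an option lies in at most two of them. Thus the family is $\omega$-consistent, and Lemma 5 applies. $\square$

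### 4.4 The lower bound

**Theorem 3** *Fix rationals $0<\varepsilon<\beta\le1$. The following two distinctions are NP-hard under deterministic reductions, in acyclic networks with unit capacities whose paths have at most five links.*

(i) *All demands are 1, the number of commodities is part of the input, and $N=O(m)$. Either the commodities have link-disjoint paths, or every flow with $\xi^{\max}\le1+m^{-\beta}$ uses more than $m^{\beta-\varepsilon}$ paths for some commodity.*

(ii) *There are two commodities, with integer demands. Either there is a realizable flow in which every path carries 1, or every flow with $\xi^{\max}\le1+m^{-\beta}$ has a path carrying less than $m^{-(\beta-\varepsilon)}$.*

*Proof* For (i) we use $\mathcal N$. For (ii) we merge its commodities into two classes, in the manner of [10]. For $j\in\{0,1\}$, add a node $s^j$ with a unit link to every old source whose sink is $t^j$. The demand from $s^j$ to $t^j$ is the number of these sources. Call the result $\mathcal N_2$, and let $m_0$ be its number of links. If $\Psi$ is satisfiable, Lemma 6 gives the first alternative in both cases.

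1. *Parameters.* The number $m_0$ is linear in the total size of the conflict sets. By (2), $m_0\le n^{d^3+O(d^2)}$. By (6), there is an absolute integer constant $C$ such that, for large $n$,
$$10m_0/\omega\le Z:=n^{d^3+Cd^2},\qquad(G-1)/2>n^{d^3-Cd^2}.$$
Choose $d$ so that $(1-\varepsilon)(d^3+Cd^2)\le d^3-Cd^2-1$. Pad either network with isolated links to $m=\lceil Z^{1/\beta}\rceil$ links. The construction takes polynomial time. With $\zeta=m^{-\beta}$, we have
$$5m_0\zeta\le\omega/2,\qquad m^{\beta-\varepsilon}\le2Z^{1-\varepsilon}<(G-1)/2. \tag{10}$$
From now on let $\Psi$ be unsatisfiable.

2. *Many commodities.* A flow in $\mathcal N$ with congestion at most $1+\zeta$ has total excess at most $m_0\zeta$. Lemma 6 and (10) give the second alternative of (i). A group commodity can use three links per option, and a helper can use at most seven links. Hence $N=O(m)$.

3. *Two commodities.* Take a flow in $\mathcal N_2$ with congestion at most $1+\zeta$, and remove the first link of every path. Each old source now sends at most $1+\zeta$, and the average amount is 1. So the total surplus above 1 equals the total deficit below 1, and both are at most $m_0\zeta$.

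   Scale down the flow of each source with a surplus. Make up each deficit along one path. The result is a flow in $\mathcal N$. Since its paths have at most four links, its total excess is at most $m_0\zeta+4m_0\zeta\le\omega/2$. By Lemma 6, some source uses at least $G$ paths.

   At least $G-1$ of these paths come from the original flow, where together they carry at most $1+\zeta\le2$. One of them carries at most $2/(G-1)<m^{-(\beta-\varepsilon)}$. $\square$

**Corollary 1** *Fix $K\ge2$, a rational $\beta>0$, and $\varepsilon>0$. Put $\beta'=\min(\beta,1)$. On feasible instances with $K$ commodities, congestion at most $1+m^{-\beta}$ with relaxation factor $O(m^{\beta'})$ is attainable in polynomial time. The same congestion with relaxation factor $m^{\beta'-\varepsilon}$ is not, unless P = NP, however many paths are allowed. Both statements hold with $\beta'=1$ when the output must be realizable.*

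*Proof* The upper bounds follow from Theorem 1. For the lower bounds, we may assume that $\varepsilon<\beta'$ is rational. Use Theorem 3(ii) with exponent $\beta'$ and $\phi^{lo}\equiv1$. Place the other $K-2$ commodities, with unit demands, on padding links. An algorithm with the stated guarantee would distinguish the two alternatives, since its output can be checked. $\square$

**Remark 1** In Theorem 3(i), a commodity with more than $m^{\beta-\varepsilon}$ paths has a path carrying less than $m^{-(\beta-\varepsilon)}$. Thus the factor $18N$ of Theorem 1(i) cannot be replaced by $N^{1-\varepsilon}$ even when $\phi^{lo}(k)=D(k)$ for all $k$, unless P = NP. This case is the unsplittable benchmark of [3]. For randomized algorithms, all our lower bounds hold unless NP = RP.

**Remark 2** Two commodities are necessary in Theorem 3(ii). With one commodity and integer data, flow integrality gives a realizable flow with integer path values whenever any realizable flow exists.

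## 5 Conclusions and further work

Without oversizing, and assuming P ≠ NP, the optimal exponent is 1 for both restrictions of [3]. The lower path flow bounds can be kept up to a factor $O(N)$, but not $N^{1-\varepsilon}$. The capacities can be kept with $m$ paths per commodity, but not with $m^{1-\varepsilon}$, even when an unsplittable solution exists. For a fixed number $K\ge2$ of commodities and oversizing $m^{-\beta}$, the optimal exponent of $m$ in the relaxation factor is $\min(\beta,1)$.

Three questions are not settled here. We do not know whether $18Km$ can be replaced by $O(m)$ when $K$ is large. Our hardness does not cover one commodity with arbitrary rational data. Finally, for oversizing $m^{-\beta}$ with $\beta<1$, our lower bound on the number of paths is $m^{\beta-\varepsilon}$. Decomposition and independent path sampling give only $O(\min(m,\,m^{2\beta}\log m))$.

## Appendix: List of the most important symbols

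| Symbol | Meaning |
|---|---|
| $m$, $K$ | Numbers of links and commodities |
| $N$ | Number of pairs $(k,e)$ with $e$ on an $s(k)$–$t(k)$ walk |
| $D(k)$, $\phi^{lo}(k)$ | Demand and lower path flow bound |
| $\xi^{\max}$, $\zeta$ | Congestion and permitted oversizing |
| $n$, $d$ | Number of variables of $\Psi$; constant governing the reduction |
| $M$, $\Lambda_\sigma$ | Number of probes; labels of table $\sigma$ |
| $\tau$, $\omega$ | Consistency tolerances in Lemmas 4 and 5 |
| $\Phi_\theta$ | Spread of a distribution |
| $G$ | Number of paths forced by an unsatisfiable formula |

## References

1. Baier, G., Köhler, E., & Skutella, M. (2005). The $k$-splittable flow problem. *Algorithmica*, 42, 231–248.
2. Barto, L., & Kozik, M. (2022). Combinatorial gap theorem and reductions between promise CSPs. In *Proceedings of SODA 2022*.
3. Białoń, P. M. (2016). A randomized rounding approach to a $k$-splittable multicommodity flow problem with lower path flow bounds affording solution quality guarantees. *Telecommunication Systems*, published online 23 June 2016.
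4. Brakensiek, J., Guruswami, V., Wrochna, M., & Živný, S. (2020). The power of the combined basic linear programming and affine relaxation for promise constraint satisfaction problems. *SIAM Journal on Computing*, 49(6).
5. Cheraghchi, M. (2009). Capacity achieving codes from randomness condensers. arXiv:0901.1866.
6. Chuzhoy, J., Guruswami, V., Khanna, S., & Talwar, K. (2007). Hardness of routing with congestion in directed graphs. In *Proceedings of STOC 2007*.
7. Ciardo, L., & Živný, S. (2023). CLAP: A new algorithm for promise CSPs. *SIAM Journal on Computing*, 52(1).
8. Ding, M., Kyng, R., & Zhang, P. (2022). Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. In *Proceedings of ICALP 2022*.
9. Eisenschmidt, E., & Haus, U.-U. (2011). A polynomial time approximation algorithm for the two-commodity splittable flow problem. arXiv:1105.5979.
10. Even, S., Itai, A., & Shamir, A. (1976). On the complexity of timetable and multicommodity flow problems. *SIAM Journal on Computing*, 5(4), 691–703.
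11. Guruswami, V., Umans, C., & Vadhan, S. (2009). Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4).
12. Hair, I. M., & Sahai, A. (2026). Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. arXiv:2612.12869.
13. Itai, A. (1978). Two-commodity flow. *Journal of the ACM*, 25(4), 596–611.
14. Martens, M., & Skutella, M. (2006). Flows on few paths: Algorithms and lower bounds. *Networks*, 48(2), 68–76.
15. Raghavan, P., & Thompson, C. (1987). Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7(4), 365–374.
16. Sherali, H. D., & Adams, W. P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3), 411–430.
17. Thielen, C., & Westphal, S. (2013). Complexity and approximability of the maximum flow problem with minimum quantities. *Networks*, doi:10.1002/net.21502.
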